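# Fast subset scan under spatial correlation

Claude

*Autonomous unpublished manuscript*

**Summary.** We ask how much spatial correlation the 'linear time subset scanning' property can withstand, for a mean shift in Gaussian data with known precision matrix. We characterize the matrices for which thresholding one priority function gives the most likely subset at every effect size. For a conditional autoregression with parameter $0\le\rho<1$, this happens exactly when $\rho\le\frac12$. For each fixed rational $\rho$ in $(-1,0)$ or $(\frac12,1)$, with arbitrary neighbour weights, the scan is NP-hard. Nevertheless, the linear number of candidate subsets survives on average. For any $0\le\rho<1$, any weights and any fixed family of search regions on $N$ locations, its null expectation is at most $N$. For independent data the bound is $N/2$, and neither constant can be improved. For $0\le\rho<1$, the scan over all subsets can therefore be computed exactly with at most $2N+1$ minimum cuts in null expectation.

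*Keywords*: Conditional autoregression; Minimum cut; Scan statistics; Stein's identity; Subset scan

## 1. Introduction

A subset scan looks for an event by maximizing a likelihood ratio over groups of locations. Neill (2012) showed that many such statistics have the 'linear time subset scanning' (LTSS) property: once the $N$ locations are sorted by priority, the best of the $2^N$ subsets is among $N$ candidates. His statistics treat the locations as independent. In practice, neighbouring residuals are often correlated, and ignoring this produces false alarms (Loh and Zhu, 2007). Herlands *et al.* (2018) therefore put the covariance into the likelihood ratio. They regarded LTSS as requiring a diagonal covariance matrix, and used approximate searches instead.

Here we determine what becomes of LTSS for correlated Gaussian data with known precision matrix. The answer is easiest to state for a conditional autoregression with parameter $\rho$.

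First, LTSS does not require independence. For $0\le\rho\le\frac12$ an exact priority function exists on every weighted graph, and one parametric maximum flow computes it. This follows from a characterization that covers all precision matrices (theorems 1 and 2).

Second, that interval is also the limit of worst case tractability. For every other rational $\rho\in(-1,1)$, the scan is NP-hard when the weights are part of the input, and there can be exponentially many candidates (theorem 3).

Third, such data sets are rare. For every $0\le\rho<1$ the expected number of candidates under the null hypothesis is at most $N$, whatever the weights and whatever fixed constraints are placed on the regions. Theorem 4, our main result, proves this and extends it to non-zero means and to precision matrices with a sparse factorization. When all partial correlations are non-negative, it yields an exact algorithm for the unconstrained and localized scans.

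## 2. Event detection with correlated data

Let $D=\{1,\dots,N\}$. We observe residuals $x\sim\mathcal N(\mu,Q^{-1})$, where $Q$ is known and positive definite. Under $H_0$ we have $\mu=0$. Under $H_1(S)$ we have $\mu=\delta 1_S$ for some $\delta>0$, where $1_S$ is the indicator vector of $S$. Define

$$y=Qx,\qquad Y(S)=\sum_{i\in S}y_i,\qquad B(S)=1_S^{\mathsf T}Q1_S,\qquad f_t(S)=Y(S)-tB(S).$$

The log-likelihood ratio at effect size $\delta=2t$ is $2tf_t(S)$. Writing $a_+=\max(a,0)$, the score is

$$F(S)=\sup_{t>0}2tf_t(S)=\frac{Y(S)_+^2}{2B(S)},\qquad F(\emptyset)=0. \tag{1}$$

For counts $c_i$, baselines $b_i$ and variances $\sigma_i^2$, taking $x_i=c_i/b_i-1$ and $Q=\operatorname{diag}(b_i^2/\sigma_i^2)$ gives the expectation-based Gaussian statistic studied by Neill (2012).

Our leading example is the conditional autoregression (CAR) of Besag (1974), in the form

$$Q=\operatorname{diag}(d_1,\dots,d_N)-\rho W,\qquad |\rho|<1.$$

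Here $W=(w_{ij})$ is symmetric and non-negative, with zero diagonal and row sums $d_i>0$. Under $H_0$, the conditional mean of each residual is $\rho$ times the weighted average of its neighbours.

### 2.1. Methods for correlated data

Loh and Zhu (2007) recalibrated the scan of Kulldorff (1997) by simulating from a correlated model. Ahmed *et al.* (2019) developed scans for spatial autoregressive models. The closest work to ours is that of Herlands *et al.* (2018), who introduced the two-sided version of statistic (1) for Gaussian processes. They observed that maximizing it is an integer quadratic program, a class of problems that is NP-hard in general, and they proposed three heuristics.

### 2.2. Candidate subsets

Let $\mathcal S$ be a fixed family of search regions, to which we always add $\emptyset$. Following Speakman *et al.* (2016), we first hold the effect size fixed, and define

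$$M(t)=\max_{S\in\mathcal S}f_t(S).$$

This function is convex, piecewise linear and zero for large $t$. Let $t_1>\dots>t_K$ be its positive breakpoints, and put $t_{K+1}=0$. Choose $S_j$ attaining the maximum on $(t_{j+1},t_j)$, and put $S_0=\emptyset$. We call $S_1,\dots,S_K$ the *candidates*. Writing $\Delta_j$ for the change in a quantity from $S_{j-1}$ to $S_j$, we have

$$\Delta_jB>0,\qquad t_j=\Delta_jY/\Delta_jB. \tag{2}$$

By equation (1), $\max_{S\in\mathcal S}F(S)=\max_{0\le j\le K}F(S_j)$.

The candidates are the vertices of the increasing part of the least concave majorant of the points $(B(S),Y(S))$. The same list therefore serves for every quasi-convex score that is non-decreasing in $Y$ and non-increasing in $B$. For diagonal $Q$ and no constraints, the candidates are sets of highest priority locations, as in Neill (2012), and $K\le N$.

## 3. Linear time subset scanning under correlation

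In this section $\mathcal S$ contains all subsets of $D$. The following examples show that the two obvious priority functions fail. Take a CAR model with $N=4$, $\rho=\frac12$, $w_{12}=w_{34}=1$ and no other edges. Then $B(S)$ is the number of the pairs $\{1,2\}$ and $\{3,4\}$ that $S$ meets.

(a) *Example 1*: if $x=(18,8,10,6)$, then $y=(14,-1,7,1)$. The best subset is $\{1,3,4\}$, which sorting by $x_i$ misses.

(b) *Example 2*: if $x=(14,8,4,2)$, then $y=(10,1,3,0)$. The best subset is $\{1,2\}$, which sorting by $y_i/Q_{ii}$ misses.

We therefore allow priorities to depend on all the data. It is then vacuous to ask only that the best subset should come first, so we retain a stronger feature of the independent case.

We say that $Q$ has the *uniform LTSS property* if, for every $x$, there are priorities $G_1,\dots,G_N$ such that $\{i:G_i>t\}$ maximizes $f_t$ for every $t>0$.

This property implies $K\le N$. For diagonal $Q$ it holds with $G_i=x_i$.

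### 3.1. Characterization of the uniform LTSS property

Call $i$ and $j$ *twins* if exchanging them leaves $Q$ unchanged, i.e. if $Q_{ii}=Q_{jj}$ and $Q_{ik}=Q_{jk}$ for all $k\ne i,j$. This is an equivalence relation.

*Theorem 1.* A positive definite matrix $Q$ has the uniform LTSS property if and only if

(a) $Q_{ii}\ge2\sum_{j\ne i}(-Q_{ij})_+$ for every $i$, and

(b) $Q_{ij}\le0$ whenever $i$ and $j$ are distinct and not twins.

*Proof.* For $i\notin S$, let
$$m_i(S)=B(S\cup\{i\})-B(S)=Q_{ii}+2\sum_{k\in S}Q_{ik}.$$
Condition (a) says that every $m_i(S)$ is non-negative, i.e. that $B$ is non-decreasing.

Suppose that the property holds. If $f_t$ and $f_{t'}$ have unique maximizers and $t>t'$, the first maximizer must be contained in the second. Since $Q$ is invertible, we may choose $y$ freely. Taking $y_k$ sufficiently positive or negative forces location $k$ into or out of every maximizer for $0<t\le2$.

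If $m_i(S)<0$, force $S$ in and all other locations except $i$ out, and put $y_i=m_i(S)$. Adding $i$ to $S$ changes $f_t$ by $(1-t)m_i(S)$. Thus $i$ is included for $t>1$ and excluded for $t<1$, which is a contradiction. This proves (a).

If $Q_{ij}>0$ and $i,j$ are not twins, some $S\subseteq D\setminus\{i,j\}$ has $m_i(S)\ne m_j(S)$, say $m_i(S)<m_j(S)$. Force $S$ in and all other locations except $i,j$ out. Put $y_i=m_i(S)+Q_{ij}$ and $y_j=m_j(S)+Q_{ij}$. At $t=1$, adding either location to $S$ gains $Q_{ij}$, whereas adding both gains nothing. The unique maximizer is therefore $S\cup\{i\}$ just above $t=1$ and $S\cup\{j\}$ just below it. This contradiction proves (b).

Conversely, assume (a) and (b). Order each twin class by decreasing $y_i$, and let $\mathcal L$ consist of the sets that meet every class in an initial segment. Permuting twins preserves $B$, so $\mathcal L$ contains a maximizer of each $f_t$. It is also closed under union and intersection. For $S,T\in\mathcal L$, no member of $S\setminus T$ is a twin of a member of $T\setminus S$. Hence

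$$B(S)+B(T)-B(S\cup T)-B(S\cap T)=-2\sum_{i\in S\setminus T}\ \sum_{j\in T\setminus S}Q_{ij}\ge0. \tag{3}$$

We now use the argument of Topkis (1978). Let $S,T\in\mathcal L$ maximize $f_t$ and $f_{t'}$ respectively, where $t\ge t'>0$. Monotonicity of $B$ and inequality (3) give

$$f_t(S)-f_t(S\cap T)\le f_{t'}(S)-f_{t'}(S\cap T)\le f_{t'}(S\cup T)-f_{t'}(T)\le0.$$

Thus $S\cap T$ also maximizes $f_t$. The case $t=t'$ shows that $f_t$ has a smallest maximizer $S(t)$ in $\mathcal L$. The case $t>t'$ shows that $S(t)\subseteq S(t')$.

Let $G_i=\sup\{t>0:i\in S(t)\}$, with $\sup\emptyset=0$. Then $\{i:G_i>t\}=S(t+\varepsilon)$ for all sufficiently small $\varepsilon>0$, and by continuity this set maximizes $f_t$. $\square$

*Corollary 1.* For any weights $W$, a CAR model with $0\le\rho<1$ has the uniform LTSS property if and only if $\rho\le\frac12$. Indeed, condition (b) always holds, and condition (a) reads $d_i\ge2\rho d_i$.

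### 3.2. The priority function

When no off-diagonal entry of $Q$ is positive, the priority is still a ratio of excess to baseline. The baseline is found by sharing each interaction term between its two locations.

Let $P=\{i:y_i>0\}$. For distinct $i,j\in P$, choose shares $\theta_{ij}\ge0$ with $\theta_{ij}+\theta_{ji}=1$, and set

$$\beta_i=Q_{ii}+2\sum_{j\in P\setminus\{i\}}\theta_{ij}Q_{ij}.$$

*Theorem 2.* Assume condition (a) of theorem 1, and that $Q_{ij}\le0$ for all $i\ne j$. Choose the shares to minimize $\sum_{i\in P}\beta_i^2/y_i$. Then every $\beta_i$ is positive, and the uniform LTSS property holds with $G_i=y_i/\beta_i$ on $P$ and $G_i=0$ elsewhere.

*Proof.* Condition (a) gives $\beta_i\ge0$. For $S\subseteq P$,

$$B(S)-\sum_{i\in S}\beta_i=-2\sum_{i\in S}\ \sum_{j\in P\setminus S}\theta_{ij}Q_{ij}\ge0. \tag{4}$$

If $Q_{ij}<0$ and $\beta_i/y_i<\beta_j/y_j$, then $\theta_{ij}=0$, since otherwise decreasing $\theta_{ij}$ would reduce the objective. Equality therefore holds in (4) on every lower level set of $\beta_i/y_i$. In particular, $\{i\in P:\beta_i=0\}$ has $B=0$ and is empty. Since $B$ is non-decreasing, every $S\subseteq D$ satisfies

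$$f_t(S)\le f_t(S\cap P)\le\sum_{i\in P}(y_i-t\beta_i)_+=f_t(\{i:G_i>t\}).\qquad\square$$

In examples 1 and 2 the priorities are $(14,0,8,8)$ and $(11,11,3,0)$. The vector $\beta$ is an instance of the lexicographically optimal base of Fujishige (1980).

For computation, note that whenever $Q_{ij}\le0$ for all $i\ne j$,

$$-f_t(S)/t=\sum_{i\in S}\{(Q1_D)_i-y_i/t\}+\sum_{i\in S}\sum_{j\notin S}|Q_{ij}|. \tag{5}$$

Minimizing this is a minimum cut problem (Picard and Ratliff, 1975; Greig *et al.*, 1989). Under theorem 2 we may restrict $S$ to $P$, and all terminal capacities are then monotone linear functions of $1/t$. For such networks, with $n$ nodes and $m$ arcs, Gallo *et al.* (1989) find all breakpoints and the corresponding cuts in time $O\{nm\log(n^2/m)\}$. This gives all the priorities.

### 3.3. Hardness outside the interval $0\le\rho\le\frac12$

Failure of the uniform LTSS property would not in itself rule out another fast method. The next result does so, unless $\mathrm P=\mathrm{NP}$.

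*Theorem 3.* Fix a rational $\rho\in(-1,0)\cup(\frac12,1)$. Given rational CAR weights $W$ and rational data $x$, it is NP-hard to decide whether $\max_{S\subseteq D}F(S)>\frac12$. Moreover, for each even $N\ge4$ there is an instance with $K\ge2^{N/2-1}$.

*Proof.* We first embed a quadratic function in a CAR instance, and then choose that function.

*Step 1.* For $I\subseteq\{1,\dots,N-2\}$, let

$$u(I)=\sum_{i\in I}u_i,\qquad H(I)=h_0+\sum_{i\in I}h_i+\sum_{i<j:\ i,j\in I}h_{ij}.$$

Assume that the $u_i$ are non-zero integers, all positive if $\rho<0$. Assume also that the coefficients of $H$ are rational, with $\rho h_{ij}\le0$. Put $U=\sum_i|u_i|$ and $w_{ij}=-h_{ij}/(2\rho)\ge0$.

Add two locations $a$ and $o$. For a large integer $R$, the number

$$\gamma_i=2Ru_i+h_i-\sum_{j\le N-2}w_{ij}$$

has the sign of $u_i$, and $|\gamma_i|\ge R$. If $u_i>0$, put $w_{io}=\gamma_i$ and $w_{ia}=0$. If $u_i<0$, put $w_{io}=0$ and $w_{ia}=\gamma_i/(1-2\rho)$, which is positive because $\rho>\frac12$. In both cases $d_i\ge R$ and $d_i-2\rho w_{ia}=2Ru_i+h_i$. Put $w_{ao}=R^2+h_0-\sum_{i\le N-2}w_{ia}$, which is positive for large $R$ because the sum is $O(R)$.

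Finally take $y_i=u_i$, $y_a=R$, $y_o=-R-U$ and $x=Q^{-1}y$. We also require $(1-|\rho|)R>U^2$. An $R$ with polynomially many digits meets all these conditions.

For $S=I\cup\{a\}$ we have $Y(S)=R+u(I)>0$ and $B(S)=R^2+2Ru(I)+H(I)$. Thus

$$B(S)-Y(S)^2=H(I)-u(I)^2. \tag{6}$$

Every other non-empty set has $B>Y_+^2$. Indeed, a set containing $o$ has $Y\le0$, and a non-empty set containing neither $a$ nor $o$ has $Y\le U$ and $B\ge(1-|\rho|)R$. Hence $\max F>\frac12$ if and only if $H(I)<u(I)^2$ for some $I$.

*Step 2.* Take a graph on $n$ vertices with edge set $E$, and an integer $\ell\ge0$. It is NP-hard to decide whether some $p\in\{0,1\}^n$ has $p_j=p_k$ on at most $\ell$ edges $jk$. This is the maximum cut problem (Garey *et al.*, 1976). We identify sets $I$ with binary vectors and put $\alpha_k=3^{k-1}$.

If $\rho<0$, take

$$u=\sum_k\alpha_kp_k,\qquad H=u^2+\Big\{\sum_{jk\in E}(p_j+p_k-1)^2-\ell-\tfrac12\Big\}.$$

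All products of distinct variables have non-negative coefficients, and $H<u^2$ exactly for the required vectors $p$.

If $\rho>\frac12$, we introduce a variable $q_k$ intended to equal $1-p_k$, a device familiar from roof duality (Hammer *et al.*, 1984). Put $\epsilon_k=p_k+q_k-1$ and

$$u=\sum_k\alpha_k(p_k-q_k),\qquad \Gamma=2\sum_k\alpha_k^2\epsilon_k^2-\Big(\sum_k\alpha_k\epsilon_k\Big)^2,$$

$$H=u^2+\Gamma+\frac1{\ell+1}\Big\{\sum_{jk\in E}(p_j-q_k)^2-\ell-\tfrac12\Big\},$$

where each edge is listed once. In $u^2+\Gamma$, the products $p_jp_k$, $q_jq_k$ ($j\ne k$) and $p_kq_k$ cancel, and $p_jq_k$ ($j\ne k$) has coefficient $-4\alpha_j\alpha_k$. All products of distinct variables in $H$ therefore have non-positive coefficients, as step 1 requires.

Since $2\sum_{j<k}\alpha_j=\alpha_k-1$ and $\epsilon_k\in\{-1,0,1\}$,

$$\Big(\sum_k\alpha_k\epsilon_k\Big)^2\le\sum_k\alpha_k|\epsilon_k|(2\alpha_k-1),\qquad\text{so}\qquad\Gamma\ge\sum_k\alpha_k|\epsilon_k|.$$

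If $\epsilon\ne0$, then $\Gamma\ge1$ and $H>u^2$. If $\epsilon=0$, then $\Gamma=0$, and $H<u^2$ exactly when $p_j=p_k$ on at most $\ell$ edges. This proves hardness.

*Step 3.* Delete the term in braces from either definition of $H$. By step 1, all sets then satisfy $Y\le\sqrt B$, with equality for $2^n$ sets having distinct positive values of $Y$. These points lie on a strictly concave curve, so each is a vertex of the concave majorant. Thus $K\ge2^n$, where $N=n+2$ for $\rho<0$ and $N=2n+2$ for $\rho>\frac12$. $\square$

For $\rho>\frac12$ the construction uses exponentially large weights, and this is essential. If $Q$ is an integer matrix with non-positive off-diagonal entries, the values $B(S_j)$ are distinct positive integers, so $K\le\operatorname{tr}(Q)$. The bounds of the next section do not depend on the weights at all.

## 4. Incorporating spatial constraints and stronger correlation

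We now let $\mathcal S$ be any fixed family, such as the connected sets or the sets of bounded size or diameter. Candidates need no longer be nested, and a location can enter and leave many times as $t$ decreases.

Write $Q=A^{\mathsf T}A$, where $A$ may have any number of rows, and put $v(S)=A1_S$. We say that $A$ has *at most $L$ levels* if each coordinate $v_e(S)$ takes at most $L$ distinct positive values and at most $L$ distinct negative values as $S$ ranges over $\mathcal S$. For a CAR model with $0\le\rho<1$,

$$x^{\mathsf T}Qx=(1-\rho)\sum_i d_ix_i^2+\rho\sum_{i<j}w_{ij}(x_i-x_j)^2. \tag{7}$$

Taking one row of $A$ for each square gives $L=1$.

### 4.1. Counting candidates by integration by parts

The idea is to construct a vector field whose divergence is at least $K$, and to bound the expected divergence by the identity of Stein (1981). Meyer and Woodroofe (2000) used that identity in monotone regression, where the divergence of the estimator equals its number of pieces. Our field is in general neither a projection nor continuous, but its jumps have a favourable sign.

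*Theorem 4.* Let $Q=A^{\mathsf T}A$, where $A$ has at most $L$ levels on $\mathcal S$. Let $r\le N$ be the dimension of the span of $\{1_S:S\in\mathcal S\}$. If $x\sim\mathcal N(\mu,Q^{-1})$ for any $\mu\in\mathbb R^N$, then

$$\mathbb E(K)\le\kappa_L\sqrt{r(r+\mu^{\mathsf T}Q\mu)},\qquad\kappa_L=L\sqrt{(4L^2-1)/3}.$$

If $\mu=0$ and $A$ has non-negative entries, then $\mathbb E(K)\le\kappa_Lr/2$.

*Proof.* Let $g$ be a standard Gaussian vector with one coordinate for each row of $A$, and let $z=A\mu+g$. Then $A^{\mathsf T}z$ has the distribution of $y$, so we may take

$$Y(S)=\langle v(S),z\rangle,\qquad B(S)=\|v(S)\|^2.$$

Let $\Pi$ be the orthogonal projection onto the span of the $v(S)$, $S\in\mathcal S$. It has rank $r$. Let $S(t)$ maximize $f_t$ over $\mathcal S$, with ties broken in a fixed order. This set depends on $z$ only through $\Pi z$.

Call the data *generic* if the values $Y(S)$ are distinct and no three points $(B(S),Y(S))$ with distinct values of $B$ are collinear. No indicator vector is a convex combination of two others, so the non-generic $z$ lie in finitely many hyperplanes. Near a generic $z$, the list of candidates is unique and constant.

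*Step 1: the vector field.* Let $V_e=\{v_e(S):S\in\mathcal S\}$, which contains 0. Define an increasing function $\psi_e$ on $V_e$ by $\psi_e(0)=0$ and

$$\psi_e(s')-\psi_e(s)=|s|+|s'|\qquad\text{for consecutive values }s<s'.$$

For any $s<s'$ in $V_e$, the increment is then at least $|s|+|s'|$. Hence, for all $s,s'\in V_e$,

$$(s'-s)\{\psi_e(s')-\psi_e(s)\}\ge|s'^2-s^2|. \tag{8}$$

If $s$ is the $l$th value away from 0 on either side, then

$$|\psi_e(s)|\le(2l-1)|s|. \tag{9}$$

Define

$$\Psi_e(z)=\int_0^\infty\psi_e[v_e\{S(t)\}]\,\mathrm dt.$$

Since $S(t)=\emptyset$ once $t$ exceeds a constant multiple of $\|z\|$, the field $\Psi$ has at most linear growth.

For generic $z$, summation by parts gives $\Psi_e=\sum_{j=1}^Kt_j\,\Delta_j\psi_e(v_e)$. Equation (2) gives $\partial t_j/\partial z_e=\Delta_jv_e/\Delta_jB$. Using inequality (8) and $B=\sum_ev_e^2$, we obtain

$$\sum_e\frac{\partial\Psi_e}{\partial z_e}=\sum_{j=1}^K\frac{\sum_e\Delta_jv_e\,\Delta_j\psi_e(v_e)}{\Delta_jB}\ge\sum_{j=1}^K\frac{\sum_e|\Delta_j(v_e^2)|}{\Delta_jB}\ge K. \tag{10}$$

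*Step 2: integration by parts.* Suppose that $z_e$ increases by $\eta>0$, and that $S$ and $S'$ maximize $f_t$ before and after the change. Adding the two optimality inequalities gives $\eta\{v_e(S')-v_e(S)\}\ge0$. Thus $\Psi_e$ is non-decreasing in $z_e$.

Let $\varphi$ be the standard normal density. Any non-decreasing function $\chi$ of at most linear growth satisfies

$$\int\chi'(s)\varphi(s)\,\mathrm ds\le\int\varphi\,\mathrm d\chi=\int s\,\chi(s)\varphi(s)\,\mathrm ds.$$

Applying this to each term in (10), with the other coordinates held fixed, gives

$$\mathbb E(K)\le\mathbb E\langle g,\Psi\rangle=\mathbb E\langle\Pi g,\Psi\rangle. \tag{11}$$

The equality holds because $g-\Pi g$ has mean 0 and is independent of $\Pi z$.

*Step 3: a deterministic bound.* Put $\zeta=\Pi z$. Since $M'(t)=-B\{S(t)\}$ almost everywhere,

$$J:=\int_0^\infty tB\{S(t)\}\,\mathrm dt=\int_0^\infty M(t)\,\mathrm dt.$$

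Maximizing each coordinate separately gives $M(t)\le\sum_e\sum_{s\in V_e}(\zeta_es-ts^2)_+$. Also $\int_0^\infty(a-bt)_+\,\mathrm dt=a_+^2/(2b)$ for $b>0$. At most $L$ values $s\in V_e$ have $\zeta_es>0$, so

$$J\le L\|\zeta\|^2/2. \tag{12}$$

Now take any vector $\xi$ and any $\tau>0$. The same argument, with inequality (9), gives

$$\begin{aligned}
\langle\xi,\Psi\rangle-\tau J&\le\sum_e\sum_{s\in V_e\setminus\{0\}}\int_0^\infty\{\xi_e\psi_e(s)-\tau ts^2\}_+\,\mathrm dt\\
&\le\frac{\|\xi\|^2}{2\tau}\sum_{l=1}^L(2l-1)^2=\frac{L(4L^2-1)}{6\tau}\|\xi\|^2.
\end{aligned}\tag{13}$$

Combining (12) and (13) and optimizing over $\tau$, we find that $\langle\xi,\Psi\rangle\le\kappa_L\|\xi\|\,\|\zeta\|$. Take $\xi=\Pi g$. By (11) and the Cauchy–Schwarz inequality,

$$\mathbb E(K)\le\kappa_L\,\mathbb E(\|\Pi g\|\,\|\Pi z\|)\le\kappa_L\sqrt{r(r+\|A\mu\|^2)}.$$

This is the first claim, since $\|A\mu\|^2=\mu^{\mathsf T}Q\mu$.

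If $A$ is non-negative, no $V_e$ has a negative value, so only the positive coordinates of $\zeta$ and $\xi$ contribute to (12) and (13). For $\mu=0$ the bound becomes $\kappa_L\mathbb E\|(\Pi g)_+\|^2=\kappa_Lr/2$. $\square$

*Corollary 2.* Under $H_0$, the following bounds hold for every fixed family $\mathcal S$.

(a) For independent data with arbitrary variances, $\mathbb E(K)\le N/2$. Here we take $A=Q^{1/2}$, and $\kappa_1=1$.

(b) For a CAR model with $0\le\rho<1$, $\mathbb E(K)\le N$. This follows from equation (7).

(c) If $Q_{ij}\le0$ for all $i\ne j$, then $\mathbb E(K)\le2\sqrt5\,N$. Such a matrix has an entrywise non-negative inverse, so $\pi=Q^{-1}1_D$ is positive. Comparing coefficients shows that
$$x^{\mathsf T}Qx=\sum_i\frac{x_i^2}{\pi_i}+\sum_{i<j}|Q_{ij}|\pi_i\pi_j\Big(\frac{x_i}{\pi_i}-\frac{x_j}{\pi_j}\Big)^2,$$
which gives a factorization with at most two levels.

(d) If each row of $A$ has at most $k$ non-zero entries, then $L\le2^k-1$ and $\mathbb E(K)\le(2/\sqrt3)4^kN$. This covers simultaneous autoregressions and the approximations of Vecchia (1988) with at most $k-1$ neighbours per location, whatever their coefficients.

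### 4.2. Exact unconstrained and localized scans

The candidates can be listed by the method of Eisner and Severance (1976). First maximize $f_0$, and stop if the maximizer is empty. Otherwise pair the maximizer with $\emptyset$. For each pair $(S,T)$, maximize $f_t$ at the value of $t$ where $f_t(S)=f_t(T)$. If this produces a strictly better set $S'$, repeat with $(S,S')$ and $(S',T)$.

For generic data, each call after the first either finds a new candidate or certifies one of the $K$ consecutive pairs. There are therefore at most $2K+1$ calls. Combining this count with equation (5) and theorem 4 gives the following result.

*Corollary 3.* Suppose that $Q_{ij}\le0$ for all $i\ne j$ and $x\sim\mathcal N(\mu,Q^{-1})$. With probability 1 the procedure finds the exact maximum of $F$ over all subsets, and its expected number of minimum cuts is at most

$$2\kappa\sqrt{N(N+\mu^{\mathsf T}Q\mu)}+1.$$

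Here $\kappa=1$ for a CAR model with $0\le\rho<1$, and $\kappa=2\sqrt5$ in general.

For such a CAR model, each null replicate in a randomization test thus costs at most $2N+1$ cuts on average. Under $H_1(S)$ the bound is at most $2N+1+\delta^2B(S)$.

The fast localized scan of Neill (2012) searches the subsets of a neighbourhood of $k$ locations around each centre. For that family $r=k$. Under the same CAR null model, each centre needs at most $2k+1$ cuts on average, on a network with $k+2$ nodes. The expected total number of candidates is at most $Nk$, which is Neill's count for independent data.

### 4.3. Comparison with related results

Carstensen (1983) showed that general parametric minimum cut problems can have exponentially many breakpoints. Theorem 3 produces this behaviour within the CAR model as soon as $\rho$ exceeds $\frac12$, and shows that finding just the best subset is already hard.

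Average case bounds are known for arbitrary families with two additive statistics. Nikolova *et al.* (2006) obtained a linear bound on the number of extreme points when both statistics are projections of $1_S$ on uniformly random directions; see also Kelner and Nikolova (2007). When one statistic is fixed and the other has independent random coefficients, candidates can be counted among the Pareto optimal sets. The bound is then of order $N^2\phi$, where $\phi$ bounds the densities of the normalized coefficients (Beier *et al.*, 2007; Röglin, 2020).

In the scan problem $B$ is fixed and quadratic, the $y_i$ are dependent, and their variances may differ by arbitrary factors. Theorem 4 allows all three features. Even for independent data, it replaces the quadratic bound on the null expectation of $K$ by $N/2$, with no dependence on the variances.

## 5. Evaluation of the bounds

We evaluate corollary 2 on three examples, each under $H_0$ and with all subsets allowed.

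### 5.1. Independent data

Here $K$ is almost surely the number of positive $x_i$, so $\mathbb E(K)=N/2$. Corollary 2(a) is therefore an extremal statement: for independent Gaussian null data, *no constraint on the search regions can increase the expected number of candidates*.

### 5.2. Strong autocorrelation

Take a path with weights $w_{e,e+1}=R^{2e}$ for $e=1,\dots,N-1$, and let $\rho=1-R^{-2N}$. Put $s_e=1_S(e)-1_S(e+1)$. Using factorization (7), with $g$ fixed and $0<t\le1$,

$$f_t(S)=\sum_{e=1}^{N-1}\big(\sqrt\rho\,R^eg_es_e-t\rho R^{2e}s_e^2\big)+O(1)\qquad\text{as }R\to\infty.$$

Set $t=R^{-e-1/2}$. Cutting any edge heavier than $e$ loses at least order $R^{e+3/2}$. Edge $e$ contributes $R^e\{g_es_e+o(1)\}$, and the lighter edges contribute $o(R^e)$. The set $\{1,\dots,e\}$ and its complement cut only edge $e$, with opposite signs.

Almost surely, for large $R$, the maximizer therefore cuts edge $e$ and no heavier edge, and has $B\sim R^{2e}$. These are $N-1$ distinct candidates. Fatou's lemma gives $\liminf_{R\to\infty}\mathbb E(K)\ge N-1$, so corollary 2(b) is sharp to within one subset.

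### 5.3. Dense dependence

Let $N=k$ and $Q=\alpha\alpha^{\mathsf T}+\varepsilon I$, with $\alpha_i=2^{i-1}$. We can write $y=\alpha g_0+\sqrt\varepsilon\,g$, with independent standard Gaussian $g_0$ and $g$. As $\varepsilon\to0$, the points $(B,Y)$ tend to $(n^2,ng_0)$ for $n=0,\dots,2^k-1$. When $g_0>0$, these lie on an increasing, strictly concave curve.

Hence $\liminf_{\varepsilon\to0}\mathbb E(K)\ge(2^k-1)/2$. Exponential dependence on $k$ is thus necessary in corollary 2(d), and no polynomial bound holds for all precision matrices.

## 6. Conclusions

LTSS provides both an ordering of the locations and a short list of candidates, and correlation affects these differently. For conditional autoregressions with $\rho\ge0$, the ordering survives exactly up to $\rho=\frac12$, beyond which the scan with arbitrary weights is NP-hard. The short list survives in expectation for every $0\le\rho<1$ and every fixed family of regions, with at most $N$ candidates under the null hypothesis.

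Our results assume Gaussian data with known precision matrix, and we have not measured detection power on real data. Theorem 4 counts candidates, whereas finding them also requires maximizing $f_t$. That step can remain hard under connectivity constraints or negative partial correlations. In particular, corollary 3 does not cover the general Gaussian process kernels of Herlands *et al.* (2018). Whether an analogue of theorem 4 holds for correlated counts is left open.
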